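# The Price of Curvature-Weighted Noise: Tight Bounds Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic, the statistical cost of gradient noise is set by $v=\operatorname{tr}(H^{-1}\Sigma)$, where $H$ is the Hessian and $\Sigma$ is the noise covariance. This is half the mean of the Curvature-Weighted Gradient Diversity (CWGD) of Hamza and Goel. We determine what a bound on $v$ is worth when the Hessian is unknown and varies with position and time.

For smooth, strongly convex losses on $\mathbb R^d$ with a common minimiser and condition number $\kappa$, the noise term of the minimax regret is $v\min\{\kappa,d^2\}$, up to logarithmic factors. For isotropic or Hessian-aligned Gaussian noise it is $v\min\{\kappa,d\}$, even if the learner sees the exact Hessian at every query.

The upper bound comes from a new method that uses one stochastic gradient per step. Whenever $\Sigma(x)\preceq\sigma^2\nabla^2f(x)$, it minimises any $L$-smooth convex function at rate $\widetilde O((\sigma^2d^2+dLR^2)/T)$, where $R$ bounds the distance to a minimiser. It needs neither strong convexity nor a bound on how fast the Hessian changes. For a single fixed objective we also prove that, when $\kappa$ is below $d$ by a logarithmic factor, a CWGD bound gives no worst-case gain over SGD.

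## 1. Introduction

The usual guarantee for SGD on a $\mu$-strongly convex function has the noise term $\operatorname{tr}\Sigma/(\mu T)$. The asymptotically efficient rate is $\operatorname{tr}(H^{-1}\Sigma)/(2T)$, which can be smaller by the full condition number. Hamza and Goel [1] propose measuring the second quantity during training and adapting to it. Their analysis is confined to diagonal quadratics. They attribute the failure of their method elsewhere to stale Hessian estimates, and they expect online tracking of curvature to repair it.

This raises a question about all algorithms. Suppose the curvature-weighted noise is at most $v$ at every point and every time. What can a learner guarantee?

The condition is purely local. A convex function may bend sharply in a thin region, and the noise may be very large there, although the bend says almost nothing about the minimiser. It is therefore unclear whether any $1/T$ rate independent of the condition number exists. We show that one does, and we find its dependence on dimension.

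**Contributions.**

1. We prove a $\widetilde O(1/T)$ rate for all smooth convex losses whose Hessian dominates the noise covariance pointwise (Theorem 4.1).
2. We prove matching lower bounds when curvature may change over time (Theorem 4.2). The price of a CWGD bound is $\min\{\kappa,d^2\}$ in general and $\min\{\kappa,d\}$ for isotropic or aligned Gaussian noise.
3. We show that perfectly fresh Hessians do not lower the price in the two Gaussian models.
4. We prove a price of at least $\min\{\kappa,d\}$, up to a logarithm, for a single fixed objective (Theorem 4.4).

**What this paper does not claim.** The results are worst-case theorems, and there are no experiments. The $d^2$ lower bound uses losses that change over time. For a fixed objective with $\kappa\gg d$, our bounds leave a gap.

## 2. Background and Related Work

### 2.1 Quadratics

The condition $\Sigma\preceq\sigma^2H$ is standard for least squares, where averaging and acceleration attain the variance term $O(\sigma^2d/T)$ [2, 3]. Step-size schedules for the last iterate are studied in [4, 5, 6]. These analyses rely on a constant Hessian.

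### 2.2 Instance-optimal rates

Polyak and Juditsky [7] obtain the curvature-weighted rate asymptotically. Finite-sample versions include [8] and the recent work of Jiang and Pananjady [9]. They treat a fixed objective under regularity assumptions, after a problem-dependent burn-in. Our bounds are uniform over the modulus of continuity of the Hessian.

### 2.3 Fast rates in online learning

Online Newton Step has logarithmic regret for exp-concave losses [10]. Fast rates also hold under Bernstein conditions [11] and stochastic exp-concavity [12]. These assumptions bound the variance of $\langle g,x-x^*\rangle$ by the progress available between $x$ and $x^*$. Pointwise domination by the Hessian gives no such bound with a constant free of $\kappa$. To our knowledge, no condition-number-free fast rate was known under the pointwise assumption alone.

### 2.4 Techniques we build on

The closest algorithmic predecessor is the bandit method of Lattimore and György [13]. From it we take Gaussian exploration inside Online Newton Step, a Stein estimate of the smoothed Hessian, and a stopped quadratic potential. The new steps are to charge the gradient noise to this smoothed curvature and to make the update work with only two moments.

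Hiding a function behind a known one in typical directions appears in the wall construction of Bubeck et al. [14]. Our fixed-objective instance combines the max function of Nemirovski and Yudin [15], sparsemax smoothing [16], and the rare-response oracle of Arjevani et al. [17].

## 3. Curvature-Weighted Noise

### 3.1 Definition

Throughout, $T\ge2$, $\ell=\log(dT)$, and $c,C$ denote positive absolute constants. We write $\|z\|_A^2=z^\top Az$.

**Definition 3.1 (Environment).** An environment fixes $x^*\in\mathbb R^d$ with $\|x^*\|\le R$. Round $t$ proceeds as follows.

1. Using the past and its own randomness, the environment chooses a $C^2$ function $f_t$ minimised at $x^*$, with $\mu I\preceq\nabla^2f_t\preceq LI$. Here $\mu\ge0$ and $L>0$.
2. Without seeing $f_t$, the learner chooses $x_t$, possibly at random.
3. The learner receives $g_t$. Given the past, $f_t$ and $x_t$, this vector has mean $\nabla f_t(x_t)$ and covariance $\Sigma_t(x_t)$.

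The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x^*)\bigr).$$

When $\mu>0$, put $\kappa=L/\mu$. Ordinary stochastic optimisation is the case $f_t=f$, in which the average query has suboptimality at most $\mathrm{Reg}_T/T$. Letting $f_t$ vary models curvature that drifts while the target stays fixed.

**Definition 3.2 (Noise conditions).** The noise is *$v$-bounded* if, for all $t$ and $x$,
$$\operatorname{tr}\bigl(\nabla^2f_t(x)^{-1}\Sigma_t(x)\bigr)\le v.$$
It is *$\sigma^2$-dominated* if $\Sigma_t(x)\preceq\sigma^2\nabla^2f_t(x)$ for all $t$ and $x$.

The CWGD of a mini-batch is the average of $\|g_i-g_j\|_{H^{-1}}^2$ over pairs. Its mean is $2\operatorname{tr}(H^{-1}\Sigma)$, so $v$-bounded means that the expected CWGD never exceeds $2v$. Such noise is also $v$-dominated. Domination makes sense for singular Hessians as well.

### 3.2 Connection to the standard noise bound

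**Proposition 3.3 (Standard SGD bound).** If $\mu>0$ and $\operatorname{tr}\Sigma_t(x)\le V$, then SGD from $0$ with steps $\eta_t=1/(2L+\mu t)$ satisfies
$$\mathbb E\,\mathrm{Reg}_T\le2LR^2+\frac V\mu\log(1+T).$$

*Proof.* Let $D_t=\mathbb E\|x_t-x^*\|^2$. Strong convexity and $\|\nabla f_t\|^2\le2L(f_t-f_t(x^*))$ give
$$D_{t+1}\le(1-\mu\eta_t)D_t-\eta_t\mathbb E[f_t(x_t)-f_t(x^*)]+\eta_t^2V.$$
Divide by $\eta_t$ and sum. ∎

For $v$-bounded noise we may take $V=Lv$, so SGD pays $\kappa v$.

## 4. Main Theoretical Results

**Theorem 4.1 (A fast rate without a condition number).** In every environment with $\sigma^2$-dominated noise, including those with $\mu=0$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C\bigl(\sigma^2d^2\ell^3+dLR^2\ell\bigr)$$
with probability at least $0.9$.

*Proof.* Appendix A gives the details. The method perturbs each query by a small Gaussian vector. Convexity bounds the smoothed curvature in the direction of $x^*$ by the linearised regret plus the cost of the perturbation. The growth of a log-determinant pays for that cost. ∎

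**Theorem 4.2 (Matching lower bounds).** Suppose $\kappa\ge C$, $d\ge C\ell$ and $T\ge\kappa v/(\mu R^2)$. For every learner and each case below, there is an environment with $v$-bounded noise in which the stated bound holds with probability at least $0.9$.

- **(a)** With isotropic Gaussian noise of constant variance, $\mathrm{Reg}_T\ge cv\min\{\kappa,d/\ell\}$.
- **(b)** With aligned noise $\mathcal N(0,(v/d)\nabla^2f_t(x))$, $\mathrm{Reg}_T\ge cv\min\{\kappa,d/\ell\}$.
- **(c)** With general $v$-bounded noise, $\mathrm{Reg}_T\ge cv\min\{\kappa,d^2/\ell^2\}$.

Parts (a) and (b) hold even if the learner also receives $\nabla^2f_t(x_t)$.

*Proof.* See Appendix B. At every point the learner can find, the loss agrees with a steep isotropic quadratic centred near the posterior mean of $x^*$. Its one flat direction lies in a region the learner misses. For (c), a fine oscillation concentrates curvature along the noise. ∎

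Let $\mathcal R$ be the infimum of the regret bounds that a learner can guarantee with probability $0.9$ throughout a given class.

**Corollary 4.3 (The price of curvature weighting).** Assume the hypotheses of Theorem 4.2. Assume also $dLR^2\le v$, so that the noise term dominates. Then $\mathcal R$ lies between $c\ell^{-2}$ and $C\ell^3$ times the following value.

| Class of $v$-bounded noise | Minimax regret |
|---|---|
| Isotropic Gaussian, known variance | $v\min\{\kappa,d\}$ |
| Aligned Gaussian | $v\min\{\kappa,d\}$ |
| Arbitrary | $v\min\{\kappa,d^2\}$ |

*Proof.* The lower bounds are Theorem 4.2. Proposition 3.3 and Markov's inequality give the upper bound $\kappa v$ in every row.

For covariance $\varsigma^2I$, the noise condition forces $\nabla^2f_t\succeq(\varsigma^2/v)I$. Proposition 3.3 with this strong convexity constant and $V=d\varsigma^2$ gives $dv$. For the last two rows, apply Theorem 4.1 with $\sigma^2=v/d$ and $\sigma^2=v$. ∎

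Variation of the Hessian with position is already enough to force a large price.

**Theorem 4.4 (A single fixed objective).** Suppose $v\ge C\varepsilon$, $R^2\ge\varepsilon/\mu$, and
$$K:=\min\Bigl\{\kappa,\frac d{\log(dv/\varepsilon)}\Bigr\}\ge C.$$
For every algorithm making at most $cKv/\varepsilon$ queries, there are a fixed $f$ as in Definition 3.1 and a memoryless $v$-bounded oracle such that the output satisfies $f(\hat x)-f(x^*)>\varepsilon$ with probability at least $0.9$.

*Proof.* See Appendix C. ∎

When $K=\kappa$, this matches the noise term of SGD up to a logarithm.

## 5. Probed Newton Step: Algorithm and Estimator

### 5.1 The curvature estimator

If $w\sim\mathcal N(0,s^2I)$, Stein's identity gives
$$\mathbb E[\nabla\phi(w)w^\top]=s^2\,\mathbb E\nabla^2\phi(w).$$
One stochastic gradient at a perturbed point therefore gives an unbiased estimate of a smoothed Hessian.

This estimate is indefinite and may be heavy-tailed. Adding the usual Online Newton term repairs it, because for every vector $a$,
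$$I+aa^\top+aw^\top+wa^\top=I+(a+w)(a+w)^\top-ww^\top\succeq(1-\|w\|^2)I. \tag{1}$$
The gradient therefore needs no clipping.

### 5.2 Full algorithm

With $C_0$ a sufficiently large absolute constant, set
$$Q=20+40d\log\bigl(2(T+1)^3\bigr),\qquad s^2=\frac1{C_0Q\ell},\qquad \eta=\frac1{\sigma^2/s^2+12LR^2}.$$

**Algorithm 1 (Probed Newton Step).** Start from $c_1=0$ and $\Lambda_1=R^{-2}I$. For $t=1,\dots,T$:

1. Draw $w\sim\mathcal N(0,s^2I)$, query $x_t=c_t+\Lambda_t^{-1/2}w$, and receive $g_t$.
2. Put $a=\eta\Lambda_t^{-1/2}g_t$, $\bar w=w\mathbf 1\{\|w\|\le1/2\}$ and $M=I+aa^\top+a\bar w^\top+\bar wa^\top$.
3. Put $\tilde\Lambda=\Lambda_t^{1/2}M\Lambda_t^{1/2}$ and $\tilde c=c_t-\eta\tilde\Lambda^{-1}g_t$.
4. Let $c_{t+1}$ be the projection of $\tilde c$ onto $\{\|x\|\le R\}$ in the norm $\|\cdot\|_{\tilde\Lambda}$.
5. Obtain $\Lambda_{t+1}$ by raising every eigenvalue of $\tilde\Lambda$ below $R^{-2}$ to $R^{-2}$.

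**Computational cost.** The method stores one $d\times d$ matrix. Each round uses one gradient, an eigendecomposition, and a scalar root search for the projection.

## 6. Limitations

**1. Fixed objectives.** For fixed $f$ and large $\kappa$, we place the price between $d$ and $d^2$, up to logarithms. We do not determine the exponent. The losses in Theorem 4.2 depend on past noise, and the proof uses this dependence.

**2. Convexity.** The upper bound needs convex losses with a common minimiser. The lower bounds apply to every larger class, including losses that satisfy the Polyak–Łojasiewicz inequality.

**3. Tuning and confidence.** Algorithm 1 uses $\sigma,L,R,T$, and its guarantee has constant confidence. We have not optimised the logarithms or the noise-free term.

## 7. Discussion

The hope in [1] is that fresher curvature estimates will carry the benefit of CWGD beyond quadratics. In the worst case they cannot deliver the curvature-weighted rate. In Theorem 4.2(a) and (b), the learner sees the exact current Hessian, and it is always the same multiple of the identity. What the learner lacks is the curvature between its query and the minimiser.

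The measure still has value for every smooth convex loss, since it replaces the condition number by a polynomial in the dimension.

Dominated noise also arises naturally. Let $A$ be the log-partition function of an exponential family with bounded sufficient statistic $X$, and let $f(\theta)=A(\theta)-\langle b,\theta\rangle$. A sample from the model at $\theta$ gives the stochastic gradient $X-b$, whose covariance is exactly $\nabla^2f(\theta)$. If $f$ has a minimiser of norm at most $R$, Theorem 4.1 applies with $\sigma=1$.

## 8. Conclusion

A pointwise bound on curvature-weighted noise yields a $\widetilde O(1/T)$ rate for all smooth convex losses. When curvature drifts, the optimal noise term is $v\min\{\kappa,d^2\}$ up to logarithms. SGD attains the first branch and Probed Newton Step attains the second. The main remaining question is the dimension exponent for one fixed objective.

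## Appendix A. Complete Proof of Theorem 4.1

Use the potential
$$\Phi_t=\|x^*-c_t\|_{\Lambda_t}^2-4\log\det(R^2\Lambda_t).$$
By construction, $\Lambda_t\succeq R^{-2}I$ and $\|c_t-x^*\|\le2R$. Put $\nu=\eta LR^2$. Then $\nu\le1/12$, $\eta\sigma^2\le s^2$ and $s^2d\le1$.

**Step 1: A pathwise inequality.** Let $y=\Lambda_t^{1/2}(x^*-c_t)$. By (1), $M\succeq\frac34I$. Hence
$$\|x^*-\tilde c\|_{\tilde\Lambda}^2=\|y+M^{-1}a\|_M^2\le\|y\|^2+2\langle a,y\rangle+\langle a,y\rangle^2+2\langle a,y\rangle\langle\bar w,y\rangle+\tfrac43\|a\|^2.$$

Let $p=\langle a,\bar w\rangle$, so $p^2\le\|a\|^2/4$. The rank-two determinant formula gives
$$\det M=(1+p)^2+\|a\|^2(1-\|\bar w\|^2)\ge1+2p+4p^2.$$
For all real $u$ we have $\log(1+u+u^2)\ge u-u^2/2$. For $u\ge0$, compare with $\log(1+u)$. For $u<0$, use $e^u\le1+u+u^2/2$. Therefore $\log\det M\ge2p-\|a\|^2/2$.

The projection does not increase the distance to $x^*$. If $\lambda_i$ are the eigenvalues of $\tilde\Lambda$, line 5 increases the squared distance by at most
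$$4\sum_i(1-R^2\lambda_i)_+\le4\sum_i\bigl(-\log(R^2\lambda_i)\bigr)_+.$$
The right side is four times the increase in log-determinant. So lines 4 and 5 do not increase the potential, and
$$\Phi_{t+1}-\Phi_t\le2\langle a,y\rangle+\langle a,y\rangle^2+2\langle a,y\rangle\langle\bar w,y\rangle-8\langle a,\bar w\rangle+\tfrac{10}3\|a\|^2. \tag{2}$$

**Step 2: Taking expectations.** In Steps 2–4, condition on the past and on $f_t$. Define
$$\phi(w)=\eta\bigl(f_t(c_t+\Lambda_t^{-1/2}w)-f_t(x^*)\bigr),\qquad b=\nabla\phi(w),\qquad r=\langle b,w-y\rangle.$$
The function $\phi$ is convex and $\nu$-smooth, with minimum $0$ at $y$. Thus $r\ge\phi(w)\ge0$. Given $w$, the vector $a$ has mean $b$ and covariance at most $s^2\nabla^2\phi(w)$.

Cocoercivity gives $\|\nabla f_t(x)\|^2\le L\langle\nabla f_t(x),x-x^*\rangle$. Together with $\|\Lambda_t^{-1}\|\le R^2$ and $\|x^*-c_t\|\le2R$, this yields
$$\|b\|^2\le\nu r,\qquad\langle b,y\rangle^2\le4\nu r.$$

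Write $\bar r=\mathbb Er$ and $\bar H=\mathbb E\nabla^2\phi(w)$. By Stein's identity,
$$\beta:=\mathbb E\langle b,w\rangle=s^2\operatorname{tr}\bar H\ge0,\qquad h:=\mathbb E[\langle b,y\rangle\langle w,y\rangle]=s^2y^\top\bar Hy.$$
Consequently,
$$\mathbb E\langle a,y\rangle=\beta-\bar r,\qquad\mathbb E\langle a,y\rangle^2\le h+4\nu\bar r,\qquad\mathbb E\|a\|^2\le\beta+\nu\bar r. \tag{3}$$

**Step 3: Curvature towards the minimiser.** Suppose $\|y\|^2\le Q$. Set
$$\mathcal B=\{\|w\|>\tfrac12\}\cup\{|\langle w,y\rangle|>\tfrac18\},\qquad Z=\|w\|+\sqrt Q,\qquad\epsilon_0=\mathbb E[Z^4\mathbf 1_{\mathcal B}].$$
Gaussian tail bounds give
$$\mathbb P(\mathcal B)\le2^{d/2}e^{-1/(16s^2)}+2e^{-1/(128s^2Q)}\le3(dT)^{-C_0/128}.$$
Also $\mathbb EZ^8\le CQ^4$ and $Q\le CdT$. By Cauchy–Schwarz, a large enough $C_0$ ensures $13\epsilon_0\le1/T$.

Let $b_0=\nabla\phi(0)$ and $q=\langle b-b_0,w\rangle$. Monotonicity of the gradient gives $q\ge0$, and $\mathbb Eq=\beta$. Since $\langle b,y\rangle=q-r+\langle b_0,w\rangle$,
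$$h=\mathbb E[(q-r)\langle w,y\rangle]+s^2\langle b_0,y\rangle.$$
The last term is nonpositive because $y$ minimises $\phi$. Outside $\mathcal B$, the integrand is at most $(q+r)/8$. On $\mathcal B$ it is at most $Z^4$, because $q$, $r$ and $|\langle w,y\rangle|$ all lie in $[0,Z^2]$. Hence
$$h\le\tfrac18(\beta+\bar r)+\epsilon_0. \tag{4}$$

**Step 4: Drift.** Replacing $\bar w$ by $w$ on the right of (2) changes its expectation by at most $10\epsilon_0$. Indeed, the two affected terms are linear in $a$, and $\|b\|,\|w\|,\|y\|\le Z$ with $Z\ge1$. Using (3) and then (4),
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le3h-\tfrac83\beta-\bigl(2-\tfrac{22}3\nu\bigr)\bar r+10\epsilon_0\le-\bar r+\frac1T. \tag{5}$$
Here $2-\frac{22}{36}-\frac38>1$. Recall that $\bar r\ge\eta\,\mathbb E[f_t(x_t)-f_t(x^*)]$.

**Step 5: Growth of the determinant.** Let $N_t=R^2\operatorname{tr}\Lambda_t$. Since $\mathbb E\bar w=0$, the conditional expected increase of $N_t$ in line 3 is
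$$\eta^2R^2\,\mathbb E\|g_t\|^2+2\eta R^2\,\mathbb E\langle\nabla f_t(x_t)-\nabla f_t(c_t),\Lambda_t^{1/2}\bar w\rangle.$$
The first term is at most $\nu s^2d+\nu^2(4+s^2d)\le1$. The second is at most $\nu\sqrt{N_t}/2$. Line 5 adds at most $d$.

Thus $n_t=\mathbb EN_t$ satisfies
$$n_{t+1}\le n_t+\sqrt{n_t}+2d\le(\sqrt{n_t}+\sqrt{2d})^2.$$
Since $n_1=d$, we get $n_t\le2dt^2$. The arithmetic–geometric mean inequality and Jensen's inequality now give
$$\mathbb E\max_{t\le T+1}\log\det(R^2\Lambda_t)\le d\log\bigl(2(T+1)^3\bigr). \tag{6}$$

**Step 6: Stopping.** Let $\tau$ be the first $t\le T$ with $\|x^*-c_t\|_{\Lambda_t}^2>Q$, or $T+1$ if there is none. Sum (5) over $t<\tau$, and use $\Phi_1\le1$ and (6):
$$\mathbb E\Bigl[\|x^*-c_\tau\|_{\Lambda_\tau}^2+\eta\,\mathrm{Reg}_{\tau-1}\Bigr]\le2+4d\log\bigl(2(T+1)^3\bigr)=\frac Q{10}.$$
Both terms in brackets are nonnegative. With probability at least $0.9$ their sum is at most $Q$. In that case $\tau=T+1$, and
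$$\mathrm{Reg}_T\le Q/\eta=C_0\sigma^2Q^2\ell+12QLR^2.$$
Since $Q\le Cd\ell$, the theorem follows. ∎

## Appendix B. Complete Proof of Theorem 4.2

We work in normalised units and rescale at the end. Let $A=32$, and fix $\lambda$ with $64\le\lambda\le d/(C_1\ell)$, where $C_1$ is a large absolute constant.

**Step 1: A quadratic with a hidden minimum.** Let $\Psi$ vanish on $(-\infty,0]$ and satisfy $\Psi''(u)=(1-|u-1|)_+$. Then $0\le\Psi',\Psi''\le1$, and $\Psi(u)=u-1$ for $u\ge2$.

For a centre $z$ with $\|x^*-z\|\le2$, define $F_z$ through its convex conjugate:
$$F_z^*(\theta)=\langle\theta,x^*\rangle+\frac{\|\theta\|^2}{4\lambda}+\Psi(u(\theta)),\qquad u(\theta)=\frac{\|\theta\|^2}{4\lambda}-\langle\theta,x^*-z\rangle.$$
Direct calculation gives
$$\nabla^2F_z^*=\frac{1+\Psi'(u)}{2\lambda}I+\Psi''(u)\nabla u\nabla u^\top,\qquad\|\nabla u\|^2=\frac u\lambda+\|x^*-z\|^2.$$
The rank-one term is present only when $0<u<2$. Hence $F_z$ is $C^2$, and everywhere
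$$\tfrac15I\preceq\nabla^2F_z\preceq2\lambda I,\qquad\operatorname{tr}\bigl((\nabla^2F_z)^{-1}\bigr)\le d/\lambda+5. \tag{7}$$
Since $F_z^*(0)=0$ and $\nabla F_z^*(0)=x^*$, the minimum of $F_z$ is $0$, attained at $x^*$.

Where $u\ge2$, the conjugate equals $\langle\theta,z\rangle+\|\theta\|^2/(2\lambda)-1$. Put $U_z(x)=u(\lambda(x-z))$. Whenever $U_z(x)\ge2$,
$$F_z(x)=1+\tfrac\lambda2\|x-z\|^2,\qquad\nabla F_z(x)=\lambda(x-z),\qquad\nabla^2F_z(x)=\lambda I. \tag{8}$$

**Step 2: Following the posterior.** Draw $x^*\sim\mathcal N(0,I/d)$ and independent $\zeta_t\sim\mathcal N(0,I)$. Set $\varsigma^2=T/d$ and
$$o_t=x^*+\varsigma\zeta_t,\qquad m_t=\frac{\sum_{j<t}o_j}{T+t-1},\qquad e_t=x^*-m_t.$$
Here $m_t$ is the posterior mean of $x^*$. The residual $e_t$ is independent of $o_1,\dots,o_{t-1}$. It is a centred isotropic Gaussian with coordinate variance in $[1/(2d),1/d]$.

Put $z_t=m_t+(A/\lambda)e_t$ if $\|e_t\|\le2$, and $z_t=x^*$ otherwise. In both cases $\|x^*-z_t\|\le2$.

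Let $\tilde x_t$ be the queries the learner would make if it received the Hessians $\lambda I$ and the responses
$$\tilde g_t=\lambda(\tilde x_t-m_t)+A(m_t-o_t). \tag{9}$$
Then $\tilde x_t$ depends only on $o_1,\dots,o_{t-1}$ and the learner's random seed. Let $\mathcal E$ be the event that, for every $t\le T$,
$$\tfrac14\le\|e_t\|^2\le4,\qquad|\langle\tilde x_t-m_t,e_t\rangle|\le\|\tilde x_t-m_t\|/\sqrt\lambda.$$
By independence and Gaussian concentration,
$$\mathbb P(\mathcal E^c)\le T\bigl(2e^{-cd}+2e^{-d/(2\lambda)}\bigr)\le0.05.$$

On $\mathcal E$, write $k=\tilde x_t-m_t$. Expanding $U_{z_t}$ and using $A/\lambda\le1/2$ gives
$$U_{z_t}(\tilde x_t)\ge\tfrac\lambda4\|k\|^2-\lambda|\langle k,e_t\rangle|+\tfrac A2\|e_t\|^2\ge-1+4=3. \tag{10}$$
So (8) applies, and $\tilde g_t=\nabla F_{z_t}(\tilde x_t)-A\varsigma\zeta_t$.

**Step 3: The Gaussian models.** Take $f_t=F_{z_t}$. For (a), add the noise $-A\varsigma\zeta_t$ to the gradient. By (7), it is $v_0$-bounded with $v_0=6A^2T/\lambda$.

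For (b), add $-A\varsigma\lambda^{-1/2}\nabla^2f_t(x_t)^{1/2}\zeta_t$. This is aligned noise with $v_0=A^2T/\lambda$.

On $\mathcal E$, induction using (8)–(10) shows that the actual queries, responses and Hessians are those of Step 2. Every round costs at least $1$. In both cases,
$$\mathrm{Reg}_T\ge T\ge c\lambda v_0,$$
and the condition number is at most $10\lambda$.

**Step 4: Concentrating curvature.** For (c), put $\Gamma=\lambda^2/8$. There is a $C^2$ function $\rho$ of period $1$ such that
$$-\lambda/2\le\rho''\le\Gamma,\qquad\rho''=\Gamma\text{ on an arc of length }1/\lambda.$$
To construct it, take a continuous periodic $\omega$ with values in $[0,1]$ and mean $2/\lambda$, equal to $1$ on the arc. Set $\rho''=\Gamma(\omega-2/\lambda)/(1-2/\lambda)$, and integrate twice, each time choosing the primitive with mean zero.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. In each round, draw a fresh uniformly random orthonormal basis $n_1,\dots,n_d$ and independent uniform phases $\vartheta_i\in[0,1]$. For small $\delta>0$, define
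$$f_t(x)=F_{z_t}(x)+\delta^2\chi(U_{z_t}(x))\sum_{i=1}^d\rho\Bigl(\frac{\langle n_i,x\rangle}\delta+\vartheta_i\Bigr).$$
Constants in $O(\delta)$ below may depend on $d,\lambda,T$.

Where $U_{z_t}<2$, the function is unchanged. This region contains a neighbourhood of $x^*$, since $U_{z_t}(x^*)\le0$.

On $\{2\le U_{z_t}\le3\}$, the first two derivatives of $U_{z_t}$ are uniformly bounded, by the formula for $\|\nabla u\|^2$. Therefore, throughout $\{U_{z_t}\ge2\}$,
$$\nabla^2f_t=\lambda I+\chi(U_{z_t})\sum_i\rho''(\cdot)\,n_in_i^\top+O(\delta).$$
The error term vanishes where $U_{z_t}\ge3$. For small $\delta$, we conclude that $\frac15I\preceq\nabla^2f_t\preceq(2\lambda+\Gamma)I$ everywhere. Thus $x^*$ remains the minimiser, and the condition number is at most $\lambda^2$.

**Step 5: The oracle for (c).** Call $i$ *active* if $\langle n_i,x_t\rangle/\delta+\vartheta_i$ lies in the arc modulo $1$. Given the past and $x_t$, these $d$ residues are independent, uniform, and independent of the basis. The probability that no index is active is at most $e^{-d/\lambda}$.

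Let $j$ be the first active index, or $1$ if there is none. Let $S$ be the norm of a fresh standard Gaussian vector in $\mathbb R^d$, multiplied by a random sign. Let $\zeta'$ be another fresh standard Gaussian vector. Define
$$\xi_t=\frac{A\varsigma}{\sqrt{\lambda+\Gamma}}\bigl(\sqrt\Gamma\,Sn_j+\sqrt\lambda\,\zeta'\bigr).$$
The oracle returns $\nabla f_t(x_t)+\xi_t$ if $U_{z_t}(x_t)\ge3$ and some index is active. Otherwise it returns the exact gradient. It is unbiased given $f_t$ and $x_t$.

Whenever noise is added, the Hessian $H$ has eigenvalue $\lambda+\Gamma$ along $n_j$, and all its eigenvalues are at least $\lambda/2$. Hence
$$\mathbb E\|\xi_t\|_{H^{-1}}^2\le\frac{3A^2\varsigma^2d}{\lambda+\Gamma}\le v_0:=\frac{24A^2T}{\lambda^2}.$$

Now average over the fresh basis and phases. The direction $n_j$ is uniform, so $Sn_j$ is standard Gaussian. Given the past and $x_t$, we therefore have $\xi_t\sim\mathcal N(0,A^2\varsigma^2I)$.

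Let $\pi_t=\delta\sum_i\rho'(\langle n_i,x_t\rangle/\delta+\vartheta_i)n_i$. The environment runs the recursion of Step 2 with
$$\zeta_t=-(\xi_t+\pi_t)/(A\varsigma).$$
The vector $\pi_t$ has norm $O(\delta)$ and is independent of $\zeta'$. So the conditional law of $\zeta_t$ is within $O(\delta)$ of $\mathcal N(0,I)$ in total variation. The event $\mathcal E$ is determined by $x^*$, the $\zeta_t$ and the learner's seed. Its probability thus changes by $O(T\delta)$.

For small $\delta$, with probability at least $0.9$, the event $\mathcal E$ holds and every round has an active index. By induction, the responses then equal (9) exactly. Each round costs at least $1-O(\delta^2)\ge1/2$, so
$$\mathrm{Reg}_T\ge T/2\ge c\lambda^2v_0.$$

**Step 6: Rescaling.** On $\mathcal E$ we have $\|x^*\|=\|e_1\|\le2$. By averaging, in each case some fixed $x^*$ of norm at most $2$ gives the regret bound with probability at least $0.9$.

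Choose $\lambda=\min\{\kappa/10,d/(C_1\ell)\}$ in (a) and (b), and $\lambda=\min\{\sqrt\kappa,d/(C_1\ell)\}$ in (c). The hypotheses ensure $\lambda\ge64$.

Replace $f_t(x)$ by $\Delta f_t(x/\varrho)$ and scale the oracle accordingly, where $\Delta=v/v_0$ and $\varrho^2=\Delta/(5\mu)$. Regret and curvature-weighted noise are both multiplied by $\Delta$. The Hessians now lie between $\mu I$ and $LI$. In all three cases $v_0\ge T/\kappa$, so
$$4\varrho^2\le\kappa v/(\mu T)\le R^2.$$
The environment is therefore admissible, and the three bounds follow. ∎

## Appendix C. Complete Proof of Theorem 4.4

Let $N=\lfloor c_1K\rfloor\ge10$ for a small absolute constant $c_1$. Let $q=420\varepsilon/v\le1$, and suppose the algorithm makes $T\le N/(100q)$ queries.

**Step 1: The objective.** Draw independent $u_1,\dots,u_N\sim\mathcal N(0,(N/d)I)$, and put
$$z_0(x)=\sqrt{1+\|x\|^2}-4,\qquad z_i(x)=\langle u_i,x\rangle.$$
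Let $\varphi$ vanish on $(-\infty,0]$, with $\varphi''(a)=\min\{1,Na\}$ for $a\ge0$. Then
$$a-\tfrac1{2N}\le\varphi'(a)\le a_+\varphi''(a). \tag{11}$$
Define
$$G(z)=\min_{t\in\mathbb R}\Bigl\{\tfrac12(t+1)^2+\sum_{i=0}^N\varphi(z_i-t)\Bigr\},\qquad f(x)=G(z(x))+\frac{\|x\|^2}{200}.$$

At the minimising $t$, write $p_i=\varphi'(z_i-t)$ and $\delta_i=\varphi''(z_i-t)$. The optimality condition is $t+1=\sum_ip_i$. By the implicit function theorem, $G$ is $C^2$, with $\nabla G=p\ge0$ and
$$h^\top\nabla^2G\,h=\min_{a\in\mathbb R}\Bigl\{a^2+\sum_i\delta_i(h_i-a)^2\Bigr\}. \tag{12}$$
If $D$ is the Jacobian of $z$, then
$$H:=\nabla^2f=D^\top\nabla^2G\,D+p_0\nabla^2z_0+I/100.$$

With probability at least $0.99$, the matrix with rows $u_i$ has all $N$ singular values in $[\sqrt N/2,2\sqrt N]$. Call this event $\mathcal G$. We have $0\preceq\nabla^2G\preceq I$. Also $t\ge-1$ gives $p_0\le\sqrt{1+\|x\|^2}$, so $0\preceq p_0\nabla^2z_0\preceq I$. Hence, on $\mathcal G$,
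$$I/100\preceq H\preceq(4N+3)I.$$

On $\mathcal G$ there is a point of norm at most $2$ with $z_i=-1$ for all $i\ge1$. At that point $z_0<-1$ and $G=0$. Thus $\min f\le0.02$, and the minimiser has norm at most $2$.

**Step 2: The oracle.** If $t>2$, return the exact gradient. Otherwise $\sum_ip_i\le3$. In that case return $x/100+(3/q)\nabla z_i(x)$ with probability $qp_i/3$ for each $i$, and return $x/100$ with the remaining probability. Call a response of the first of these two forms a *reveal of $i$*. The oracle is unbiased.

If $p_i>0$, Cauchy–Schwarz in (12) gives $h_i^2\le(1+1/\delta_i)h^\top\nabla^2G\,h$. Hence $\|\nabla z_i\|_{H^{-1}}^2\le1+1/\delta_i$. By (11), $p_i/\delta_i\le p_i+1/(2N)$. Therefore
$$\operatorname{tr}(H^{-1}\Sigma)\le\frac3q\sum_{p_i>0}p_i\Bigl(1+\frac1{\delta_i}\Bigr)\le\frac{21}q.$$

**Step 3: Queries that miss.** Say that $x$ *misses* $i\ge1$ if $|\langle u_i,x\rangle|\le\|x\|/100$. A point independent of $u_i$ fails to miss it with probability at most
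$$\alpha=2\exp\bigl(-d/(20000N)\bigr).$$
We need two facts.

*A point that misses some index has $f(x)\ge0.08$.* This is immediate if $\|x\|\ge5$ or $t\ge-1/2$. Otherwise the missed index has $z_i-t\ge0.45$, and (11) gives $\varphi(z_i-t)\ge0.4^2/2$.

*Missed vectors affect the response only through reveals.* Suppose $x$ misses every index outside a set $J$. Let $t_J$ be the minimiser obtained by keeping only the terms in $J\cup\{0\}$. For either $t'\in\{t,t_J\}$, optimality and (11) give $t'+1\ge z_0-t'-1/2$. Hence $\|x\|\le2t'+5.5$.

If $t'>2$, then every missed index has $z_i<t'$, so $t'$ solves both optimality equations. Thus $t>2$ exactly when $t_J>2$. In that case the gradient is determined by $x$ and $(u_i)_{i\in J}$.

**Step 4: Counting.** Fix the algorithm's seed and treat its output as query $T+1$. An index becomes *exposed* when it is first revealed or when a query first fails to miss it. Call exposure of the second kind a *hit*. Within a round, hits are recorded first.

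The expected number of reveals is at most $Tq\le N/100$. With probability at least $0.96$ there are at most $N/4$. If the output also has $f(\hat x)<0.08$, then all indices are exposed, so there are at least $3N/4$ hits.

A *pattern* lists the rounds and indices of all reveals and hits. There are at most $((T+2)(N+2))^{2N}$ patterns with at most $N/4$ reveals.

For a fixed pattern, simulate the algorithm, drawing $u_i$ only when the pattern exposes it. Compute each response from the exposed vectors and the pattern, as in Step 3. If the real run has this pattern, the two runs coincide. In the simulation, each prescribed hit concerns a vector independent of the current query. A pattern with at least $3N/4$ hits therefore occurs with probability at most $\alpha^{3N/4}$.

Since $N\le c_1d/\log(dv/\varepsilon)$ and $T\le dv/\varepsilon$, a small enough $c_1$ gives
$$((T+2)(N+2))^{2N}\alpha^{3N/4}\le0.01.$$
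Thus, with probability at least $0.94$, the event $\mathcal G$ holds and $f(\hat x)-\min f\ge0.06$. By averaging, some fixed choice of the $u_i$ in $\mathcal G$ has this failure probability.

**Step 5: Rescaling.** Replace $f(x)$ by $20\varepsilon f(x/\varrho)$, with $\varrho^2=\varepsilon/(5\mu)$, and scale the oracle accordingly. The Hessian lies between $\mu I$ and $100(4N+3)\mu I\preceq LI$. The minimiser has norm at most $2\varrho\le R$. The noise bound becomes $420\varepsilon/q=v$, and the error exceeds $\varepsilon$. The permitted number of queries is $Nv/(42000\varepsilon)\ge cKv/\varepsilon$. ∎
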